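# THE PRICE OF THE RIGHT SPACE: PRIVATE PARAMETER TYING COSTS $\sqrt{dD}$ DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tying $D$ parameters to $d$ shared variables lowers the dimension that governs privacy error from $D$ to $d$, provided the sharing pattern is public. We determine how much of this gain survives when the pattern must be found from the private data. Suppose the per-example gradients lie in an unknown tied space with $d$ slots. Up to logarithmic factors, the optimal $(\varepsilon,\delta)$-differentially private estimate of their sum behaves as if the dimension were $\min\{d^2,\sqrt{dD}\}$, at every sample size. An arbitrary unknown subspace costs $\min\{d^2,D\}$, so tied spaces can be polynomially cheaper to exploit. Our estimator needs no knowledge of $d$, tolerates approximate ties, and yields convergence guarantees in the full parameter space. It shapes its noise with a sharing matrix that is never released. The matching lower bound comes from a chain of fingerprinting codes with few distinct columns. In contrast, pipelines built only from sampled Gaussian releases, including private warm-up followed by DP-SGD, pay for all $D$ dimensions in the worst case, even when $d=1$. The upper bound is information-theoretic: our estimator takes exponential time.

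## 1 INTRODUCTION

The error of the Gaussian mechanism grows with the number of coordinates it perturbs. Global parameter sharing, as in Uni-LoRA (Li et al., 2025), reduces that number by assigning each of $D$ coordinates, with a sign, to one of $d$ slots. FedTIE (Anonymous, 2027) chooses the assignment during a private warm-up and then trains in the resulting space. Its authors note that selecting the space has to repay its own privacy cost. They leave the advantage of their selection rule as an empirical question.

Behind this lies a question about all private algorithms. If a good tied space exists but is unknown, what dimension must one pay for? The answer is at least $d$ and at most $D$. Treating a tied space as an arbitrary subspace gives no improvement over $D$ once $d\ge\sqrt D$. FedTIE operates well inside that range, with $d=46{,}080$ and $D=294{,}912$.

We answer the question up to logarithmic factors. In Table 1, effective dimension $q$ means that the minimax squared error for a sum of $n$ vectors in the unit ball is $\tilde\Theta(\min\{n^2,q/\varepsilon^2\})$.

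**Table 1: Effective dimension for data in a $d$-dimensional space.**

| Setting | Effective dimension |
|---|---|
| Public space (Bun et al., 2014) | $d$ |
| **Unknown tied space** | $\min\{d^2,\sqrt{dD}\}$ |
| Unknown arbitrary subspace | $\min\{d^2,D\}$ |
| Unknown tied space, sampled Gaussian releases only, constant $\varepsilon$ | $D$ |

This paper makes three contributions.

- We give one private estimator that competes with every tied space simultaneously. For $d=\sqrt D$, it estimates the mean to constant accuracy from $\tilde O(D^{3/8}/\varepsilon)$ records. An arbitrary subspace of the same dimension requires $\tilde\Omega(D^{1/2}/\varepsilon)$.
- We prove a matching lower bound for all $n,d,D$ and $\varepsilon\le1$. For $d\ge D^{1/3}$, the price of an unknown pattern is the geometric mean of the latent and ambient dimensions.
- We transfer the rate to optimization, with no discarded-signal term. We also show that the type of release used by FedTIE cannot attain it.

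## 2 RELATED WORK

**Subspace Selection for Private Learning.** Zhou et al. (2020) obtain a gradient subspace from public data. FedTIE and Zhang & Xie (2026) select structure from a private warm-up. Song et al. (2021) obtain rank-dependent excess risk for unconstrained generalized linear models without estimating a subspace. Singhal & Steinke (2021) and Tsfadia (2024) learn subspaces privately, using at least as many records as the subspace has dimensions. Dagan et al. (2024) give dimension-free mean estimation with known covariance, and Gaucher et al. (2026) show that this fails when the covariance is unknown. These works do not give the rate for tied spaces.

**Data-Dependent Noise and Stable Selection.** Noise with a secret covariance was used by Brown et al. (2021; 2023). Our Stage I follows that approach and uses only linear structure. It combines Lewis-type weights (Cohen & Peng, 2015) with random filtering in the style of Tsfadia et al. (2022). The $\sqrt{dD}$ rate comes from Stage II. That stage regularizes the $k$-means relaxation of Peng & Wei (2007) and uses the stability argument for regularized leaders from online learning. It selects records by an exponential mechanism (McSherry & Talwar, 2007) whose score is monotone and has large sensitivity. Monotonicity plays a similar role in Fang et al. (2022) and in the subsample averaging of arXiv:2612.50950.

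**Fingerprinting Lower Bounds.** Bun et al. (2014) derived privacy lower bounds from fingerprinting codes. For $k$ users, the code of Boneh & Shaw (1998) has about $k$ distinct columns and length $\tilde O(k^3)$. The code of Tardos (2008) has length $\tilde O(k^2)$. Our instances interpolate between them, with $d$ distinct columns and length $\tilde O(k^4/d)$. Chaining smaller schemes also appears in traitor tracing (Zhandry, 2020). The single-block case of our construction recovers the padding bound of Peter et al. (2024). Theorem 3 adapts the information argument of Bun & Steinke (2016) to Poisson sampling.

## 3 METHOD

### 3.1 PRELIMINARIES AND MOTIVATION

**Tied data.** A tied embedding $P$ assigns coordinate $i\in[D]$ to a slot $\pi(i)$. Its only nonzero entries are $P_{i,\pi(i)}=\pm n_{\pi(i)}^{-1/2}$, where $n_j$ is the size of slot $j$.

A dataset $X$ consists of at most $n$ vectors $x_a$ in the unit ball of $\mathbb R^D$, where $n$ is public. We estimate $\mu(X)=\sum_a x_a$. For $1\le d\le D$ and $\gamma\in[0,1]$, write $X\in\mathcal X(d,\gamma)$ if some tied embedding with at most $d$ slots satisfies
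$$\|(I-PP^\top)x_a\|\le\gamma\quad\text{for every }a.$$
Privacy is under adding or removing one record. It must hold for all datasets, tied or not.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, and $L=C_0\log(2nD/\delta)$ for a sufficiently large absolute constant $C_0$. Tildes hide fixed powers of $L$. Set
$$D_{\rm eff}=\min\{d^2,\sqrt{dD}\}+\gamma^2D.$$
The two stages below take $(d,\gamma)$ as input. Appendix C.3 removes this requirement.

**Why the geometric mean appears.** Noise confined to a tied space reveals the ties, and one record can change them. We therefore also add noise of variance about $1/m$ in every other direction, at cost $D/m$. For this weak noise to hide changes in the sharing pattern, the pattern must be stable. We obtain stability by shrinking coordinates of low energy, at a squared bias of about $md$. The costs balance at $m=\sqrt{D/d}$.

### 3.2 STAGE I: REDUCTION TO ABOUT $d$ RECORDS

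Let $\kappa=\varepsilon/L^3$, $\rho=\gamma^2+1/D$, and $w(q)=\max\{1,q\}^{1/L-1}$. Let $K$ be the least positive definite solution of
$$K=\rho I+\kappa\sum_a w(q_a)x_ax_a^\top,\qquad q_a=x_a^\top K^{-1}x_a. \tag{1}$$
The right side is continuous, bounded and increasing in $K$ in the positive semidefinite order. Iteration from $\rho I$ therefore converges to this solution, and adding a record can only increase it.

Put $\alpha_a=2/\max\{2,q_a\}$ and release
$$y_{\rm I}\sim\mathcal N\Big(\sum_a\alpha_ax_a,\ \kappa^{-2}(I+K^{-1})^{-1}\Big).$$
Form a secret sample $Y$ by keeping each record independently with probability $\kappa(1-\alpha_a)$. Stage II produces an estimate $y_{\rm II}$ of $\mu(Y)$. The output is $y_{\rm I}+y_{\rm II}/\kappa$, projected onto the ball of radius $n$.

### 3.3 STAGE II: SECRET PARAMETER TYING

#### 3.3.1 Magnitude Layers

Let $\sigma_{\min}$ be the largest power of two not exceeding $1/(2n\sqrt D)$. Define
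$$p_1(y)=\frac{y}{\sqrt{1+y}},\qquad p_\sigma(y)=\frac{\sigma y}{\sqrt{(\sigma+y)(2\sigma+y)}}\quad(\sigma=\tfrac12,\tfrac14,\dots,\sigma_{\min}).$$
Each $p_\sigma$ maps $[0,1]$ into $[0,\sigma]$, vanishes at zero, and is 1-Lipschitz.

With $\varphi_\sigma(y)=\sigma y/(\sigma+y)$, we have $p_1^2=y-\varphi_1$, and $p_\sigma^2/\sigma=\varphi_{2\sigma}-\varphi_\sigma$ for $\sigma<1$. Hence $\sum_\sigma p_\sigma(y)^2/\sigma$ is within $\sigma_{\min}$ of $y$.

Layer $(\pm,\sigma)$ replaces $x_a$ by $v_a=p_\sigma((\pm x_a)_+)$ and has target $\sum_{a\in Y}v_a^2/\sigma$. Here all operations are entrywise. There are at most $L$ layers, and the signed sum of their targets is within distance 1 of $\mu(Y)$. In each layer, $v_a\in[0,\sigma]^D$ and $\|v_a\|\le1$.

#### 3.3.2 The Sharing Matrix

Fix a layer and a public size parameter $0<N\le dL$. With $1/0=\infty$, set
$$m=\min\Big\{\sqrt{D/d},\frac1{\gamma^2L^8}\Big\},\quad \tau=\frac{\sigma^2mdL^{20}}N,\quad \eta=\frac\tau{L^8},\quad \omega=\frac N{dL^8}. \tag{2}$$
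Note that $\tau\ge\sigma^2$. For a set $S$ of records, let $c_i=(v_{a,i})_{a\in S}$ be column $i$ and let $E_i=\|c_i\|^2$ be its energy. Define a shrunken target and a sharing cost by
$$f_i(S)=\frac{(\sqrt{E_i}-\sqrt\tau)_+^2}{\sigma},\qquad \Lambda_{ij}(S)=\|c_i-c_j\|^2\log_+\frac{3(E_i+E_j)}\tau .$$

Let $\mathcal W$ be the set of positive semidefinite, doubly stochastic $D\times D$ matrices. For $W\in\mathcal W$, put
$$F_S(W)=m\sum_{i,j}W_{ij}\Lambda_{ij}(S)+\eta\sum_{i,j}W_{ij}\log(DW_{ij})+\omega\Psi(W), \tag{3}$$
where $\Psi(W)=-\log\det(I-\frac m{m+1}W)$. All three terms are convex and nonnegative, and the second is strictly convex.

Let $W_S$ be the minimizer and let $\Phi(S)=F_S(W_S)$. The release associated with $S$ has distribution
$$G_S=\mathcal N\big(f(S),L^2Q_S^{-1}\big),\qquad Q_S=I+m(I-W_S).$$

#### 3.3.3 Selecting Records

The distribution $G_S$ is stable under insertions that change $\Phi$ little. We choose $S$ so that any other insertion is very unlikely.

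Let $\lambda=L^{-4}$. In each layer, start with $R=Y$ and $N=dL$. While $N\ge L^6$, perform the following round:

1. Draw a secret $S\subseteq R$ with probability proportional to $\lambda^{|S|}e^{-L\Phi(S)}$.
2. Release a draw from $G_S$.
3. Replace $R$ by $R\setminus S$ and $N$ by $(1-\lambda/4)N$.

There are at most $L^6$ rounds over all layers. The estimate $y_{\rm II}$ is the sum of the releases, each taken with the sign of its layer.

### 3.4 COMPLEXITY ANALYSIS

Each value of $\Phi$ is the optimum of a convex program. Sampling $S$ by enumeration requires exponentially many such values. We do not know a polynomial-time implementation. The powers of $L$ are large and have not been optimized.

## 4 MAIN RESULTS

### 4.1 The Optimal Rate

**Theorem 1 (Adaptive upper bound).** *There is an $(\varepsilon,\delta)$-DP estimator $\hat\mu$, depending only on $n,D,\varepsilon,\delta$, such that for all $d,\gamma$ and all $X\in\mathcal X(d,\gamma)$,*
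$$\mathbb E\|\hat\mu-\mu(X)\|^2\le\tilde O\left(\min\Big\{n^2,\ \frac{D_{\rm eff}+\gamma^2n\varepsilon}{\varepsilon^2}\Big\}\right).$$

**Theorem 2 (Lower bound).** *Let $\delta\le1/(20n)$. For an absolute constant $c>0$, every $(\varepsilon,\delta)$-DP estimator, even one given $d$ and $\gamma$, satisfies*
$$\sup_{X\in\mathcal X(d,\gamma)}\mathbb E\|\hat\mu-\mu(X)\|^2\ge\frac c{L^4}\min\Big\{n^2,\frac{D_{\rm eff}}{\varepsilon^2}\Big\}.$$
*For data in an arbitrary unknown $d$-dimensional subspace, the minimax error is $\tilde\Theta(\min\{n^2,d^2/\varepsilon^2,D/\varepsilon^2\})$.*

For exact ties, the bounds match at every $n$. For approximate ties, they match whenever $n\varepsilon\le D$. In particular, for inverse-polynomial $\delta\le1/(20n)$, estimating $\mu(X)/n$ to small constant error has sample complexity
$$\tilde\Theta\left(\frac{\min\{d,(dD)^{1/4}\}+\gamma\sqrt D}{\varepsilon}\right).$$

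### 4.2 The Limit of Gaussian Warm-up

A *sampled Gaussian transcript* consists of releases $\sum_{a\in B_t}\phi_t(x_a)+\mathcal N(0,\nu_t^2I)$. The batch $B_t$ is Poisson-sampled at rate $q_t$, and the schedule $(q_t,\nu_t)_t$ is fixed in advance. The map $\phi_t$ takes values in a unit ball of any dimension and may depend on earlier releases.

Both stages of FedTIE have this form. The sampled Gaussian accountant assigns such a transcript the order-2 Rényi cost
$$\rho_2=\sum_t\log\big(1+q_t^2(e^{1/\nu_t^2}-1)\big).$$

**Theorem 3.** *Every estimator computed from a sampled Gaussian transcript has expected squared error at least $k^2/2$ on some $X\in\mathcal X(1,0)$, where*
$$k=\min\Big\{n,\Big\lfloor\sqrt{D/(20(e^{\rho_2}-1))}\Big\rfloor\Big\}.$$

At constant privacy cost, no choice of warm-up statistics or assignment rule improves on dimension $D$. This worst-case statement is compatible with empirical gains on particular tasks.

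### 4.3 Private Optimization

**Corollary 4.** *Let $F(\theta)=n^{-1}\sum_a\ell(\theta;z_a)+r(\theta)$ be $H$-smooth with finite infimum $F_*$, where $r$ is public. Suppose that at every $\theta$ the per-example gradients form a dataset in $\mathcal X(d,\gamma)$. The embedding may depend on $\theta$. If $\gamma=0$ or $n\varepsilon\le D$, there is an $(\varepsilon,\delta)$-DP method whose iterates satisfy*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2H(F(\theta_0)-F_*)}T+\tilde O\Big(\frac{TD_{\rm eff}}{n^2\varepsilon^2}\Big).$$
*If also $\|\nabla F\|^2\ge2\beta(F-F_*)$ with $0<\beta\le H$, then*
$$\mathbb EF(\theta_T)-F_*\le(1-\beta/H)^T(F(\theta_0)-F_*)+\tilde O\Big(\frac{TD_{\rm eff}}{\beta n^2\varepsilon^2}\Big).$$
*Here tildes also hide powers of $\log T$.*

Both bounds concern the full $D$-dimensional objective. For $\ell=-\langle\theta,x_a\rangle$ and $r=\|\theta\|^2/2$, the excess loss is $\|\theta-\mu(X)/n\|^2/2$. Theorem 2 thus shows that $D_{\rm eff}$ is the optimal dimension in the second bound.

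## 5 CONCLUSION

An unknown sharing pattern costs $\min\{d^2,\sqrt{dD}\}$ dimensions under approximate differential privacy. This can be polynomially less than the cost of an unknown subspace, and sampled Gaussian releases cannot achieve it. It remains open whether the rate is attainable in polynomial time. For approximate ties with $n\varepsilon>D$, it also remains open whether the term $\gamma^2n\varepsilon$ can be removed.

## A ANALYSIS OF THE SHARING MATRIX

Fix a layer and the parameters in (2). Write $S+b$ for $S\cup\{b\}$, where $b\notin S$. Lemmas 1 and 2 hold for arbitrary data. Only Lemma 3 uses the ties.

**Lemma 1 (Effect of one record).** *Let $\Delta=f(S+b)-f(S)$. Then $\|\Delta\|\le1$ and*
$$\tfrac18(\Delta_i-\Delta_j)^2\le\Lambda_{ij}(S+b)-\Lambda_{ij}(S)\le\sigma^2L.$$

*Proof.* Put $v=v_b$. For $u\in[0,1]$, append the entry $\sqrt u\,v_i$ to each column $c_i$. Both $f$ and $\Lambda$ are Lipschitz in $u$, and dots denote their derivatives. We have
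$$\dot f_i=g_iv_i^2/\sigma,\qquad g_i=(1-\sqrt{\tau/E_i})_+.$$
Thus $0\le\Delta_i\le v_i$, which gives $\|\Delta\|\le1$.

Let $E=E_i+E_j$ and $A=\|c_i-c_j\|^2$. The columns are nonnegative, so $A\le E\le2n\sigma^2$. If $3E<\tau$, then $\dot\Lambda_{ij}=0$. Otherwise, for almost every $u$,
$$\dot\Lambda_{ij}=(v_i-v_j)^2\log(3E/\tau)+(v_i^2+v_j^2)A/E.$$
This lies between $0$ and $\sigma^2(\log(6n)+2)\le\sigma^2L$, which proves the upper bound.

For the lower bound, suppose $E_i\ge E_j$. If $E_i\le\tau$, then $\dot f_i=\dot f_j=0$. If $E_i>\tau$, checking the cases $E_j\ge\tau$ and $E_j<\tau$ gives
$$0\le g_i-g_j\le\frac{\sqrt{E_i}-\sqrt{E_j}}{\sqrt{E_i}}\le\sqrt{2A/E}.$$
Since $v_i,v_j\le\sigma$,
$$|\dot f_i-\dot f_j|\le\frac{g_j|v_i^2-v_j^2|+(g_i-g_j)v_i^2}\sigma\le2|v_i-v_j|+v_i\sqrt{2A/E}.$$
Here $\log(3E/\tau)\ge1$, so $(\dot f_i-\dot f_j)^2\le8\dot\Lambda_{ij}$. Integrate over $u$ and apply Jensen's inequality. □

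**Lemma 2 (A small increment implies stability).** *The potential $\Phi$ is nonnegative and monotone. Suppose $\Phi(S+b)-\Phi(S)\le1$, and let $r_k$ be the eigenvalues of $Q_{S+b}^{-1}Q_S$. Then*
$$\Delta^\top Q_{S+b}\Delta\le5,\qquad\sum_k\frac{(r_k-1)^2}{r_k}\le\frac2{L^3}.$$

*Proof.* Put $\ell_{ij}=m(\Lambda_{ij}(S+b)-\Lambda_{ij}(S))$, so that $F_{S+b}=F_S+\langle\ell,\cdot\rangle$. By Lemma 1 and (2),
$$0\le\ell_{ij}\le\zeta\eta,\qquad\zeta=N/(dL^{11})\le1.$$
In particular, $\Phi$ is monotone. Write $W=W_{S+b}$ and $W'=W_S$. Since $F_S(W)\ge F_S(W')$, we have $\langle\ell,W\rangle\le\Phi(S+b)-\Phi(S)\le1$. Lemma 1 then gives
$$\Delta^\top Q_{S+b}\Delta=\|\Delta\|^2+\frac m2\sum_{i,j}W_{ij}(\Delta_i-\Delta_j)^2\le1+4\langle\ell,W\rangle\le5.$$

Both minimizers have positive entries. Otherwise, moving toward the uniform matrix would decrease the entropy term at an infinite rate. Adding their first-order optimality conditions gives
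$$\langle\nabla F_S(W')-\nabla F_S(W),W'-W\rangle\le\langle\ell,W'-W\rangle.$$
Since $\nabla\Psi(W_S)=mQ_S^{-1}$, and likewise for $S+b$, this rearranges to
$$\omega\sum_k\frac{(r_k-1)^2}{r_k}\le\sum_{i,j}(W'_{ij}-W_{ij})\Big(\ell_{ij}-\eta\log\frac{W'_{ij}}{W_{ij}}\Big).$$
A summand on the right is positive only if $1<W'_{ij}/W_{ij}<e^{\ell_{ij}/\eta}$. It is then at most $(e^\zeta-1)W_{ij}\ell_{ij}\le2\zeta W_{ij}\ell_{ij}$. The right side is therefore at most $2\zeta$. Finally, $\zeta/\omega=L^{-3}$. □

**Lemma 3 (Tied data have small potential).** *If $S$ is a subset of a dataset in $\mathcal X(d,\gamma)$ and $|S|\le N$, then*
$$\Phi(S)\le\frac N{L^6},\qquad\operatorname{tr}Q_S^{-1}\le\frac Dm+dL^2,\qquad\Big\|f(S)-\sum_{a\in S}\frac{v_a^2}\sigma\Big\|^2\le4mdL^{20}.$$

*Proof.* Split each slot by sign, which gives at most $2d$ classes. The layer map is 1-Lipschitz, so each $v_a$ is within $\gamma$ of a vector that is constant on every class.

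Let $\mathcal H=\{i:E_i>\tau/6\}$. Since $\sum_iE_i\le N$, we have $|\mathcal H|\le6N/\tau$. Partition $\mathcal H$ by class, and take its complement as one more cell. Let $W^*\in\mathcal W$ average within cells. We bound the three terms of (3) at $W^*$.

Within the complement of $\mathcal H$, every $\Lambda_{ij}$ vanishes. Within a cell $C\subseteq\mathcal H$, use $\Lambda_{ij}\le L\|c_i-c_j\|^2$ and
$$\frac1{|C|}\sum_{i,j\in C}\|c_i-c_j\|^2=2\min_z\sum_{i\in C}\|c_i-z\|^2.$$
These minima sum to at most $N\gamma^2$. The first term is thus at most $2mLN\gamma^2\le2N/L^7$.

The second term equals $\eta\sum_C|C|\log(D/|C|)$. The complement of $\mathcal H$ contributes at most $\eta|\mathcal H|$. This term is thus at most $\eta|\mathcal H|(1+\log D)\le6N/L^7$.

The third term is at most $\omega(2d+1)\log(m+1)\le3N/L^7$. Altogether, $\Phi(S)\le11N/L^7\le N/L^6$.

For $t\in[0,1]$, convexity gives $1/(1+m(1-t))\le(1+mt)/(m+1)$. Summing over the eigenvalues of $W_S$,
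$$\operatorname{tr}Q_S^{-1}\le\frac D{m+1}+\frac m{m+1}\operatorname{tr}W_S\le\frac Dm+\Psi(W_S).$$
Moreover, $\Psi(W_S)\le\Phi(S)/\omega\le dL^2$.

Finally, $0\le E_i-\sigma f_i\le2\sqrt{\tau E_i}$. The squared bias is therefore at most $4\tau N/\sigma^2=4mdL^{20}$. □

## B PROOF OF THE PRIVACY GUARANTEE

### B.1 Accounting Notation

Two distributions are *$(\varepsilon,\delta)$-close* if they satisfy the DP inequality in both directions. Put $\delta_0=\delta/L^7$.

We use advanced composition (Dwork & Roth, 2014, Theorem 3.20). If the steps of two $J$-step processes are $(\varepsilon_1,\delta_1)$-close given every common history, then for every $\delta'>0$ the processes are
$$\big(\varepsilon_1\sqrt{2J\log(1/\delta')}+J\varepsilon_1(e^{\varepsilon_1}-1),\ J\delta_1+\delta'\big)\text{-close}.$$
We also use a standard comparison of Gaussians.

**Lemma 4.** *Let $Q,Q'$ be positive definite, and let $r_k$ be the eigenvalues of $Q^{-1}Q'$. Suppose $\sum_k(r_k-1)^2/r_k\le a^2$ and $(f-f')^\top Q(f-f')\le a^2$, where $a\le3\varepsilon_1/L$ and $\varepsilon_1\le1$. Then $\mathcal N(f,Q^{-1})$ and $\mathcal N(f',Q'^{-1})$ are $(\varepsilon_1,\delta_0)$-close.*

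*Proof.* After an affine change, the distributions are $\mathcal N(0,I)$ and $\mathcal N(g,\operatorname{diag}(1/r_k))$, with $\|g\|\le a$ and $r_k\in[1/2,2]$. Their log density ratio at $z$ is
$$\tfrac12\sum_k\big[(r_k-1)z_k^2-\log r_k\big]-\sum_kr_kg_kz_k+\tfrac12\sum_kr_kg_k^2.$$
Under the first distribution, its mean is $O(a^2)$. By Bernstein's inequality and the Gaussian tail bound, it is $O(a\log(2/\delta_0))$ except with probability $\delta_0$. This is at most $\varepsilon_1$ when $C_0$ is large. With the roles reversed, the hypotheses hold with $\sqrt2a$ in place of $a$, and the same argument applies. □

### B.2 Stage II

**Lemma 5.** *Stage II is $(1,\delta)$-DP as a function of $Y$.*

*Proof.* Compare inputs $Y$ and $Y+b$. Enlarge the output of each round to include $S\setminus\{b\}$. The history then determines $R'=R\setminus\{b\}$.

Let $P'$ be the law of the next enlarged output when $b$ is absent from $R$, and $P$ its law when $b$ is present. Let $\pi'$ be the selection distribution on subsets of $R'$. Put
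$$a_S=e^{-L(\Phi(S+b)-\Phi(S))},$$
which is at most 1 by monotonicity. For an event $\mathcal E$ with sections $\mathcal E_S$,
$$P'(\mathcal E)=\mathbb E_{\pi'}G_S(\mathcal E_S),\qquad P(\mathcal E)=\frac{\mathbb E_{\pi'}[G_S(\mathcal E_S)+\lambda a_SG_{S+b}(\mathcal E_S)]}{1+\lambda\mathbb E_{\pi'}a_S}.$$

If the increment of $\Phi$ is at most 1, Lemmas 2 and 4 show that $G_S$ and $G_{S+b}$ are $(1,\delta_0)$-close. Otherwise $a_S\le e^{-L}\le\delta_0$. In both cases,
$$a_SG_{S+b}(\mathcal E_S)\le eG_S(\mathcal E_S)+\delta_0.$$
It follows that
$$\frac{P'(\mathcal E)}{1+\lambda}\le P(\mathcal E)\le(1+e\lambda)P'(\mathcal E)+\delta_0.$$

On input $Y+b$, the law of the next step given the history is a mixture of $P$ and $P'$. It is therefore $(3\lambda,\delta_0)$-close to $P'$, which is the law on input $Y$.

Apply advanced composition with $J\le L^6$ and $\delta'=\delta/2$. The resulting parameters are at most $3\sqrt{2/L}+18/L^2\le1$ and $\delta/L+\delta/2\le\delta$. □

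### B.3 End-to-End Guarantee

**Lemma 6.** *The two-stage estimator is $(\varepsilon,\delta)$-DP.*

*Proof.* Unprimed quantities refer to $X+b$ and primed ones to $X$. Since $K\succeq K'$, we have $q_a\le q'_a$ for $a\in X$.

*Step 1: stability of the weights.* Let $h(q)=qw(q)=\min\{q,q^{1/L}\}$. Every $q_a$ is at most $1/\rho\le D$, so $h(q_a)\le e$. Equation (1) gives
$$\kappa\sum_ah(q_a)=D-\rho\operatorname{tr}K^{-1}.$$
The right side does not decrease when $b$ is added. Hence $\sum_{a\in X}(h(q'_a)-h(q_a))\le h(q_b)\le e$.

Put $s_a=\log(\max\{1,q'_a\}/\max\{1,q_a\})$. Then $h(q'_a)-h(q_a)\ge s_a/L$, so
$$\sum_{a\in X}s_a\le eL. \tag{4}$$
Both $1-\alpha'_a/\alpha_a$ and $1-w(q'_a)/w(q_a)$ lie in $[0,s_a]$.

*Step 2: the Gaussian release.* By (4) and $\alpha_a\sqrt{q_a}\le\sqrt2$, the mean changes by at most $eL+1$ in Euclidean norm and by at most $\sqrt2(eL+1)$ in $K^{-1}$-norm. Its change in the norm of $Q=I+K^{-1}$ is thus at most $5L$. Also,
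$$\operatorname{tr}\big(K^{-1}(K-K')\big)\le\kappa\Big(h(q_b)+\sum_{a\in X}s_ah(q_a)\Big)\le8\kappa L\le\tfrac12.$$
Since $Q'\succeq Q$ and $Q^{-1}\preceq K$,
$$\operatorname{tr}\big(Q^{-1}(Q'-Q)\big)\le\operatorname{tr}\big(K(K'^{-1}-K^{-1})\big)\le16\kappa L.$$
Apply Lemma 4 to the precisions $\kappa^2Q$ and $\kappa^2Q'$ with $a=16\kappa L$. It shows that $y_{\rm I}$ is $(\varepsilon/2,\delta_0)$-DP.

*Step 3: the sampled records.* By (4), the vector $p$ of inclusion probabilities changes by at most $3\kappa L$ in $\ell_1$ norm. Let $P(p)$ be the probability of a fixed event for $y_{\rm II}$. This function is multilinear, and Lemma 5 gives $|\partial P/\partial p_a|\le(e-1)P+\delta$.

Hence $\log(P+\delta/(e-1))$ is $(e-1)$-Lipschitz in $\ell_1$, and it changes by at most $\varepsilon/4$. So $y_{\rm II}$ is $(\varepsilon/4,\delta/2)$-DP as a function of $X$. The two releases are independent given $X$, and basic composition finishes the proof. □

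## C ERROR AND CONVERGENCE ANALYSIS

Fix $X\in\mathcal X(d,\gamma)$ and let $\Pi=PP^\top$.

### C.1 Stage I

We have $(I+K^{-1})^{-1}\preceq I$ and $(I+K^{-1})^{-1}\preceq K$. Splitting the trace along $\Pi$ gives
$$\operatorname{tr}(I+K^{-1})^{-1}\le d+\operatorname{tr}((I-\Pi)K)\le d+1+\gamma^2(D+\kappa n). \tag{5}$$

Let $B=\{a:q_a>2\}$, so that $\alpha_a=1$ outside $B$. Put $K_B=\rho I+\kappa\sum_{a\in B}w(q_a)x_ax_a^\top\preceq K$. The matrix $I-\rho K_B^{-1}$ is at most $I$ and at most $(K_B-\rho I)/\rho$. Splitting its trace in the same way and using $\gamma^2\le\rho$,
$$\kappa\sum_{a\in B}h(q_a)=\operatorname{tr}\big(K^{-1}(K_B-\rho I)\big)\le\operatorname{tr}(I-\rho K_B^{-1})\le d+\kappa\sum_{a\in B}w(q_a).$$
On $B$ we have $w(q_a)\le h(q_a)/2$ and $h(q_a)\ge1$. Therefore
$$|B|\le2d/\kappa. \tag{6}$$

The bias of $y_{\rm I}$ is at most $|B|$. Hence Stage I alone satisfies
$$\mathbb E\|y_{\rm I}-\mu(X)\|^2\le\tilde O\Big(\frac{d^2+\gamma^2(D+n\varepsilon)}{\varepsilon^2}\Big). \tag{7}$$
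This argument holds for any orthogonal projector $\Pi$ of rank at most $d$.

### C.2 Stage II

By (6), $\mu(Y)/\kappa$ is an unbiased estimate of $\sum_a(1-\alpha_a)x_a$ with total variance at most $2d/\kappa^2$. Also $\mathbb E|Y|\le2d$. By Chernoff's bound, $|Y|\le dL$ except with probability $2^{-L}$.

We show that each round preserves $|R|\le N$ with high probability. It suffices to consider $N/2\le|R|\le N$. Lemma 3 gives $L\Phi(R)\le\lambda N/64$.

Since $0\le\Phi(S)\le\Phi(R)$ for $S\subseteq R$, the selection distribution is at most $e^{\lambda N/64}$ times the law of independent sampling at rate $\lambda/(1+\lambda)$. Chernoff's bound gives
$$\Pr\big(|S|<\lambda|R|/4\big)\le e^{\lambda N/64-\lambda|R|/16}\le e^{-\lambda N/64}\le e^{-L^2/64}.$$
Thus $|R|\le N$ throughout all layers, except with probability at most $n^{-2}$. The output has norm at most $n$, so the exceptional event contributes at most 4 to the expected squared error.

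Now condition on any outcome of $Y$ and the selected sets outside that event. Fewer than $L^6$ records remain at the end of each layer, and each contributes a vector of norm at most 1 to its target. By Lemma 3, every round has squared bias and total variance
$$\tilde O(md+D/m+d)=\tilde O(\sqrt{dD}+\gamma^2D).$$
There are at most $L^6$ rounds, so the same bound holds for the conditional mean of $\|y_{\rm II}-\mu(Y)\|^2$. Together with (5), this bounds the expected squared error of the two-stage estimator by
$$\tilde O\Big(\frac{\sqrt{dD}+\gamma^2(D+n\varepsilon)}{\varepsilon^2}\Big). \tag{8}$$

### C.3 Adaptation and Convergence

*Proof of Theorem 1.* Let $d$ range over $D$ and the powers of two below it. Let $\gamma$ range over $1,1/2,1/4,\dots$, ending at the first value below $1/(nD)$. For each pair, run Stage I alone and also the two-stage estimator. This makes at most $L^2$ runs. Give each the budget $(\varepsilon/(2L^2),\delta/(2L^2))$.

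Let $V$ be the span of the outputs. Use the remaining half of the budget to release the projection of $\mu(X)$ onto $V$ by the Gaussian mechanism. Then project onto the ball of radius $n$. Privacy follows from Lemma 6 and composition.

Since $\dim V\le L^2$, the added noise has total variance $\tilde O(\varepsilon^{-2})$. The distance from $\mu(X)$ to $V$ is at most the error of any single run. Round $(d,\gamma)$ up to the grid and apply (7) and (8). □

*Proof of Corollary 4.* At each step, apply Theorem 1 to the per-example gradients, clipped to the unit ball. Use the budget $(\varepsilon/\sqrt{32T\log(2/\delta)},\delta/(2T))$. Advanced composition gives privacy.

Divide the estimate by $n$, add $\nabla r$, and take a step of size $1/H$. The gradient error $\xi_t$ satisfies $\mathbb E\|\xi_t\|^2=\tilde O(TD_{\rm eff}/(n\varepsilon)^2)$. Smoothness gives
$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2}{2H}+\frac{\|\xi_t\|^2}{2H}.$$
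Telescoping proves the first bound. Substituting $\|\nabla F\|^2\ge2\beta(F-F_*)$ and summing a geometric series proves the second. □

## D LOWER BOUNDS

### D.1 A Chain of Fingerprinting Codes

We use the theorem of Tardos (2008), in the form used by Bun et al. (2014). For $r\ge1$ and $0<\xi\le1/2$, there is a random codebook $Z\in\{0,1\}^{r\times G}$, with $G=O(r^2\log(r/\xi))$, and an accompanying rule that accuses users given a word in $\{0,1\}^G$. It has two properties.

- For any algorithm given $Z$, the probability that its word agrees with all constant columns of $Z$ and nobody is accused is at most $\xi$.
- For any algorithm given all rows except row $a$, the probability that $a$ is accused is at most $\xi$.

**Lemma 7.** *Let $M,r$ be positive integers with $k=Mr\le n\varepsilon$ and $8M^3r^2L^2\le D$. Let $\delta\le1/(20n)$. Every $(\varepsilon,\delta)$-DP estimator has expected squared error at least $k^2/(256\varepsilon^2)$ on some dataset with:*

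1. *at most $k$ distinct rows;*
2. *at most $3Mr^2L$ distinct columns;*
3. *all rows within squared distance $8M^3r^2L^2/D$ of one vector in $\{\pm D^{-1/2}\}^D$.*

*Proof.* *Step 1: construction.* Divide $k$ users into $M$ ordered blocks of size $r$. Draw independent codebooks $Z^1,\dots,Z^M$ with $\xi=1/(20k)$. Put $s=\lceil50M^2\log(24MG)\rceil$. Then $G\le r^2L$ and $s\le M^2L$.

Form a binary matrix from the following groups of identical columns.

- For $j\in[M]$ and $g\in[G]$, group $(j,g)$ has $s$ columns. They equal 1 on blocks before $j$, column $g$ of $Z^j$ on block $j$, and 0 on later blocks.
- For $j=0,\dots,M$, the anchor group $A_j$ equals 1 on blocks up to $j$ and 0 on later blocks. The anchors with $0<j<M$ have $s$ columns each. The anchors $A_0$ and $A_M$ share all remaining columns as evenly as possible.

At most $2M^3r^2L^2\le D/4$ columns lie outside $A_0\cup A_M$. Both end anchors therefore have at least $D/4$ columns.

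Permute the columns uniformly at random, map each bit $z$ to $(2z-1)/\sqrt D$, and repeat each row $h=\lfloor1/\varepsilon\rfloor$ times. The dataset has $hk\le n$ records and satisfies properties 1–3.

*Step 2: accuracy creates a gap.* Suppose the expected squared error is at most $(hk)^2/64$ on every such dataset. Clip $1/2+\sqrt D\hat\mu_i/(2hk)$ to $[0,1]$, and let $\bar w(C)$ be the average of these values over a group $C$.

By Markov's inequality, with probability at least $3/4$ the clipped values differ from the binary column means by at most $1/64$ in mean square. In that case $\bar w(A_0)\le1/4$ and $\bar w(A_M)\ge3/4$. Some $j$ then satisfies
$$\bar w(A_j)-\bar w(A_{j-1})\ge\frac1{2M}. \tag{9}$$

*Step 3: identical groups receive similar answers.* Condition on the codebooks, the permuted dataset and the output. Each group is a uniformly random subset, of its given size, of the coordinates that share its column.

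By Hoeffding's inequality for sampling without replacement, its average differs from the average over those coordinates by more than $1/(10M)$ with probability at most $2e^{-s/(50M^2)}$. There are at most $3MG$ groups. So with probability at least $3/4$, any two groups with the same column have averages within $1/(5M)$.

For each $j$, define a word $u^j$ by setting $u^j_g=1$ exactly when $\bar w(j,g)$ exceeds the midpoint of $\bar w(A_{j-1})$ and $\bar w(A_j)$. If column $g$ of $Z^j$ is all zero, group $(j,g)$ has the same column as $A_{j-1}$. If it is all one, the group has the same column as $A_j$. Together with (9), this shows that with probability at least $1/2$, some $u^j$ agrees with all constant columns of $Z^j$.

*Step 4: privacy forbids this.* Fix $j$. The word $u^j$ is a randomized function of $Z^j$, with the permutation and the other codebooks as independent randomness. It can also be computed after deleting the $h$ copies of one user's row, and it then does not use that row.

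By group privacy, each user is accused with probability at most $e\xi+eh\delta$. The probability that some $u^j$ agrees with all constant columns of $Z^j$ is thus at most
$$M\big(\xi+r(e\xi+eh\delta)\big)\le\frac{1+2e}{20}<\frac12.$$
This contradicts Step 3. The lemma follows because $h\ge1/(2\varepsilon)$. □

*Proof of Theorem 2.* First compare the empty dataset with $\min\{n,\lfloor1/\varepsilon\rfloor\}$ copies of $D^{-1/2}(1,\dots,1)$. The output laws are $(1,e/20)$-close, so the minimax error is $\Omega(\min\{n^2,\varepsilon^{-2}\})$. This covers every case below in which the proposed number of users is less than one.

For exact ties, put $\tilde d=d/(16L^2)$, $\tilde D=D/(16L^2)$ and
$$k_*=\min\{\tilde d,(\tilde d\tilde D)^{1/4},n\varepsilon\}.$$
When $k_*\ge1$, take $r=\lfloor\min\{k_*,\tilde d/k_*\}\rfloor$ and $M=\lfloor k_*/r\rfloor$. Then $k_*/2\le Mr\le k_*$ and $Mr^2\le\tilde d$. Moreover,
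$$M^3r^2\le k_*^3/r\le2\max\{k_*^2,k_*^4/\tilde d\}\le2\tilde D.$$
Lemma 7 applies, and its datasets have at most $d$ distinct columns. This gives error $\Omega(k_*^2/\varepsilon^2)$ on $\mathcal X(d,0)$.

For the residual term, take $M=1$ and $r=\lfloor\min\{\gamma\sqrt D/(3L),n\varepsilon\}\rfloor$. By property 3, the datasets lie in $\mathcal X(1,\gamma)$. The larger of the two lower bounds proves the displayed inequality.

For arbitrary subspaces, take $M=1$ and $r=\lfloor\min\{d,\sqrt D/(3L),n\varepsilon\}\rfloor$, and use property 1. The matching upper bound is the best of (7), the Gaussian mechanism and the zero estimate. □

### D.2 Sampled Gaussian Transcripts

*Proof of Theorem 3.* Let $X$ contain $k$ copies of $s/\sqrt D$, where $s$ is uniform on $\{\pm1\}^D$. Then $X\in\mathcal X(1,0)$.

Given $s$ and the history, a release has law $\mathcal N(J\phi,\nu^2I)$, where $J\sim\operatorname{Bin}(k,q)$ and $\|\phi\|\le1$. Put $\chi=e^{1/\nu^2}-1$. We bound the KL divergence of this mixture from $\mathcal N(0,\nu^2I)$ by convexity, splitting on whether $J\le1$.

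Bounding KL by the chi-squared divergence, the part with $J\le1$ contributes at most
$$\frac{\Pr(J=1)^2}{\Pr(J\le1)}\,\chi\le4k^2q^2\chi.$$
Indeed, if $kq\le1/2$ the denominator is at least $1/2$, and otherwise the fraction is at most 1. The part with $J\ge2$ contributes at most
$$\frac{\mathbb E[J^2;J\ge2]}{2\nu^2}\le\frac{\mathbb E[J(J-1)]}{\nu^2}\le k^2q^2\chi.$$

By the chain rule, the transcript $\mathcal T$ satisfies
$$I(s;\mathcal T)\le5k^2\sum_tq_t^2(e^{1/\nu_t^2}-1)\le5k^2(e^{\rho_2}-1)\le D/4.$$
The signs are independent, so $\sum_iI(s_i;\mathcal T)\le D/4$. Pinsker's inequality gives $\sum_i\mathbb E\big[(\mathbb E[s_i\mid\mathcal T])^2\big]\le D/2$. The Bayes squared error for $\mu(X)=ks/\sqrt D$ is therefore at least $(k^2/D)(D-D/2)=k^2/2$. □
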